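\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\al}{\overline{\alpha}}
\newcommand{\be}{\overline{\beta}}
\newcommand{\ga}{\overline{\gamma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Sharp lower bounds for the error constants of the general absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euclidean error and perturbation bounds of the absolute value equations $Ax-B|x|=f$ and $Ax-|Bx|=f$ of order $n$ depend on the constants $\max\|(A-BD)^{-1}\|_2$ and $\max\|(A-DB)^{-1}\|_2$, where $D$ is diagonal with entries in $[-1,1]$. For $\sigma_{\min}(A)>\sigma_{\max}(B)$, Wu and Li bounded both by $\|A^{-1}\|_2/(1-\|A^{-1}\|_2\|B\|_2)$. We determine, up to an absolute factor, how far below this estimate the constants can lie. For any prescribed singular values satisfying the same condition, their least value is between $1/2$ and $2$ times $\|A^{-1}\|_2/(1-\|A^{-1}\|_*\|B\|_*/n^2)$, where $\|\cdot\|_*$ is the nuclear norm. The factor $1/2$ is optimal. The proof rests on an inequality among all the singular values, which gives the exact minimum for a family of spectra. Without the condition, we bound the constants from below by the norm of the inverse of a bidiagonal Toeplitz matrix. This bound is optimal under a divisibility assumption on $n$. An application to the linear complementarity problem and two numerical examples are included.
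\end{abstract}

\section{Introduction}

This paper concerns the general absolute value equations (AVEs)
\begin{equation}\label{ave1}
Ax-B|x|=f
\end{equation}
and
\begin{equation}\label{ave2}
Ax-|Bx|=f,
\end{equation}
with $A,B\in\mathbb{R}^{n\times n}$ and $f\in\mathbb{R}^n$. The first is due to Rohn \cite{Rohn04} and the second to Wu \cite{Wu21}. For $B=I$ both become the standard equation $Ax-|x|=f$ of Mangasarian and Meyer \cite{MM}. Much of the interest in them comes from their connection with the linear complementarity problem (LCP).

Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$, let $\|\cdot\|$ be the $2$-norm, and put
\[
\al=\max_{D\in\mathcal D}\|(A-BD)^{-1}\|,\qquad
\be=\max_{D\in\mathcal D}\|(A-DB)^{-1}\|.
\]
A constant is infinite if one of the matrices involved is singular. For $B=I$ we write $\ga$ for the common value. Wu and Li \cite{WL} showed that, when $\al$ is finite, the solution $x^*$ of \eqref{ave1} satisfies
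\begin{equation}\label{err}
\|x-x^*\|\le\al\,\|Ax-B|x|-f\|\qquad\text{for all }x\in\mathbb{R}^n,
\end{equation}
and that $\be$ plays the same role for \eqref{ave2}. Their perturbation bounds rest on the same constants. Bounds of this kind were given for the LCP by Chen and Xiang \cite{CX}, and for $B=I$ by Zamani and Hlad\'{\i}k \cite{ZH}.

In practice the constants are replaced by computable estimates. The one that performs best in the experiments of \cite{WL} is
\begin{equation}\label{WLbound}
\al,\ \be\le\frac{1}{\sigma_{\min}(A)-\sigma_{\max}(B)}=\frac{\|A^{-1}\|}{1-\|A^{-1}\|\,\|B\|},
\end{equation}
valid for $\sigma_{\min}(A)>\sigma_{\max}(B)$; see Theorems 2.7 and 2.8 there. Xie, Qi and Han \cite{XQH} extended it to preconditioned and rectangular systems. Equality holds for suitably ordered diagonal matrices. On the other hand, a $2\times2$ example in \cite{ZH} shows that \eqref{WLbound} can be too large by an arbitrary factor. So an estimate that also uses the singular vectors may do much better. The limit of any such improvement is the \emph{least} value that $\al$ or $\be$ can take for given singular values of $A$ and $B$.

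We have not found this minimum studied in the literature. The closest results belong to Rump's theory of the sign-real spectral radius \cite{Rump}. He proved that this radius equals $1$ for orthogonal matrices and is at least $|\det M|^{1/n}$ for any real $M$ of order $n$. For finite $\ga$ this implies $\ga\ge1/(|\det A|^{1/n}-1)$. That bound tends to zero as soon as a single singular value of $A$ grows. The recent sharp bound of Zhang \cite{Zhang} for the same radius uses the entrywise modulus of the matrix rather than its singular values. Our results are as follows.
\begin{itemize}
\item We prove an inequality that links $\al$ or $\be$ with all $2n$ singular values (Theorem \ref{thm:phase}). It gives the exact minimum for a family of spectra with arbitrarily many distinct values (Proposition \ref{prop:equal}).
\item For all singular values with $\sigma_{\min}(A)>\sigma_{\max}(B)$, the minimum lies between $E/2$ and $2E$, where
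\begin{equation}\label{E}
E=\frac{\|A^{-1}\|}{1-\|A^{-1}\|_*\|B\|_*/n^2}
\end{equation}
and $\|\cdot\|_*$ is the sum of the singular values (Theorem \ref{thm:mean}). Thus, up to a factor of two, the most that can be gained in \eqref{WLbound} is to replace the largest singular values of $A^{-1}$ and $B$ in the denominator by their averages.
\item For arbitrary $A$ and $B$, we give a lower bound in terms of one singular value of each (Theorem \ref{thm:weyl}). It is optimal under a divisibility assumption, and the extremal matrix is bidiagonal Toeplitz.
\item For the LCP, we minimize a weighted Chen--Xiang constant over the $P$-matrices whose symmetric part has exactly $m$ positive eigenvalues, when $m$ is a proper divisor of $n$ (Theorem \ref{thm:lcp}).
\end{itemize}

Section 2 proves the lower bounds and constructs the extremal pairs. Section 3 transfers them to perturbation bounds, and Section 4 treats the LCP. Numerical examples and conclusions follow in Sections 5 and 6.

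We close this section with some notation. The singular values of $A$ and $B$ are $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$, and we fix singular value decompositions
\[
A=\sum_{j=1}^n a_ju_jv_j^T,\qquad B=\sum_{j=1}^n b_j\tilde u_j\tilde v_j^T.
\]
A sign matrix is a vertex of $\mathcal D$. We write $\mathbf 1$ for the vector of ones and $\rho(\cdot)$ for the spectral radius. The $L\times L$ matrix $N_L$ has ones on the subdiagonal and zeros elsewhere. The cyclic shift $C_L$ is given by $(C_Lx)_j=x_{j-1}$, with indices modulo $L$. Since $\al(A,B)=\be(A^T,B^T)$, a lower bound in terms of singular values needs to be proved only for $\be$.

\section{Error bound}

\subsection{Framework of lower bounds for AVEs}

We need two elementary lemmas. The first uses the fact that a determinant is affine in each row and each column, so that signs can be chosen one at a time. This device is familiar from \cite{Rohn89,Rump} and from the method of interlacing families \cite{MSS}. Here it is applied to the argument of a complex determinant.

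\begin{lemma}\label{lem:vertex}
Let $r>0$. Let $F$ and $\tilde F$ be complex functions on $r\mathcal D$ that are affine in each diagonal entry, and let $F$ have no zero.
\begin{enumerate}
\item[(1)] A continuous real function $\Theta$ with $e^{\ii\Theta}=F^2/|F|^2$ attains its maximum and its minimum at vertices of $r\mathcal D$.
\item[(2)] If $F$ and $\tilde F$ are real, then $|\tilde F/F|$ attains its maximum at a vertex.
\end{enumerate}
\end{lemma}
\begin{proof}
When one entry varies, $F$ runs along a segment that misses the origin. Its argument is then monotone, and so is $\Theta$. A quotient of two real affine functions is also monotone on an interval without a pole. In both cases the entries of an extremal point can be moved to the endpoints one after another.
\end{proof}

The second lemma is the Neumann series argument of \cite[Theorem 2.5]{WL}.

\begin{lemma}\label{lem:pos}
If $A$ is diagonal with positive diagonal, $B\ge0$ and $\rho(A^{-1}B)<1$, then $(A-B)^{-1}\ge0$ and $\al=\be=\|(A-B)^{-1}\|$.
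\end{lemma}
\begin{proof}
Both $|(A-BD)^{-1}|$ and $|(A-DB)^{-1}|$ are bounded entrywise by $\sum_{j\ge0}(A^{-1}B)^jA^{-1}=(A-B)^{-1}$, with equality for $D=I$.
\end{proof}

Our basic inequality is the following.

\begin{theorem}\label{thm:phase}
Let $0<s\le1/\al$ or $0<s\le1/\be$. If $t\in\mathbb R$ and $h>0$ satisfy
\begin{equation}\label{cond}
t^2+h^2\le a_n^2,\qquad (s-t)^2+h^2\ge b_1^2,
\end{equation}
then
\begin{equation}\label{phase}
\sum_{j=1}^n\arctan\frac{b_j+s-t}{h}\le\sum_{j=1}^n\arctan\frac{a_j-t}{h}.
\end{equation}
\end{theorem}
\begin{proof}
Put $p_j=(a_j-t)/h>0$ and $q_j=(b_j+s-t)/h$. Replacing $B$ by $rB$ with $0<r<1$ does not increase $\be$, and it makes the second inequality in \eqref{cond} strict. We can then decrease $s$ slightly. By continuity of \eqref{phase}, we may therefore assume that $s<1/\be$ and that no $q_j$ vanishes. Let $\nu$ be the number of negative $q_j$.

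For $D\in\mathcal D$ define linear forms in $(x,y)\in\mathbb R^{2n}$ by
\begin{align*}
\xi_j&=(v_j^Tx+u_j^Ty)/\sqrt2,&\eta_j&=(v_j^Tx-u_j^Ty)/\sqrt2,\\
\tilde\xi_j&=(\tilde v_j^Tx+\tilde u_j^TDy)/\sqrt2,&\tilde\eta_j&=(\tilde v_j^Tx-\tilde u_j^TDy)/\sqrt2.
\end{align*}
We denote by $Z_D$ both the quadratic form
\begin{equation}\label{Z}
\sum_{j=1}^n\frac{(\eta_j-\ii p_j\xi_j)^2}{p_j}+\sum_{j=1}^n\frac{(q_j\tilde\xi_j+\ii\tilde\eta_j)^2}{q_j}
\end{equation}
and its complex symmetric matrix. Expanding the squares gives
\[
\operatorname{Re}Z_D=\sum_j\Big(\frac{\eta_j^2}{p_j}-p_j\xi_j^2+q_j\tilde\xi_j^2-\frac{\tilde\eta_j^2}{q_j}\Big),
\qquad \operatorname{Im}Z_D=\|y\|^2-\|Dy\|^2.
\]
We examine $Z_D$ at the vertices, in the interior and at the centre of $\mathcal D$.

First, let $D$ be a sign matrix, so that $Z_D$ is real. Consider the form
\begin{align*}
Q&=s\|x\|^2+s\|y\|^2-2y^T(A-DB)x\\
&=\sum_j\big[(a_j+t)\eta_j^2-(a_j-t)\xi_j^2+(b_j+s-t)\tilde\xi_j^2-(b_j-s+t)\tilde\eta_j^2\big].
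\end{align*}
Its eigenvalues are $s\pm\sigma_j(A-DB)$, and exactly $n$ of them are negative because $s<1/\be$. Moreover,
\[
Q-hZ_D=\sum_j\frac{a_j^2-t^2-h^2}{hp_j}\,\eta_j^2+\sum_j\frac{(s-t)^2+h^2-b_j^2}{hq_j}\,\tilde\eta_j^2.
\]
By \eqref{cond}, this is nonnegative on the subspace where $\tilde\eta_j=0$ for all $j$ with $q_j<0$. Hence $Z_D$ has at least $n-\nu$ negative eigenvalues.

Next, let $\|D\|<1$. Let $W_D$ be the matrix whose rows are the $2n$ linear forms squared in \eqref{Z}. Then
\[
Z_D=W_D^T\diag(p_1^{-1},\dots,p_n^{-1},q_1^{-1},\dots,q_n^{-1})W_D.
\]
Suppose that $W_Dw=0$ for a complex vector $w=(x,y)$. Then $0=\operatorname{Im}(w^*Z_Dw)=y^*(I-D^2)y$, so $y=0$. The first $n$ rows give $(1-\ii p_j)v_j^Tx=0$, so $x=0$. Thus $Z_D$ is nonsingular. Its eigenvalues lie in the closed upper half-plane, since $\operatorname{Im}Z_D$ is positive semidefinite. Let $\Theta(D)$ be the sum of their arguments, each taken in $[0,\pi]$. This definition makes sense for arbitrary $p_j>0$ and $q_j\ne0$, and $\Theta$ is continuous in $D$ and in these parameters.

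We have $e^{\ii\Theta}=F^2/|F|^2$ with $F=\ii^\nu\det W_D$. Each entry of $D$ occurs in only one column of $W_D$, so Lemma \ref{lem:vertex} applies. For every $0<r<1$ it gives a sign matrix $S$ with $\Theta(rS)\le\Theta(0)$. Some $S$ occurs for a sequence $r\to1$. Along this sequence at least $n-\nu$ eigenvalues of $Z_{rS}$ tend to negative numbers, and their arguments tend to $\pi$. Therefore
\begin{equation}\label{centre}
\Theta(0)\ge(n-\nu)\pi.
\end{equation}

It remains to compute $\Theta(0)$. The last $n$ rows of $W_0$ do not involve $y$, and so
\[
\det W_0=\pm2^{-n}\prod_j(1+\ii p_j)(q_j+\ii).
\]
It follows that
\[
\Gamma=\Theta(0)-2\sum_j\arctan p_j+2\sum_j\arctan q_j
\]
is an integer multiple of $\pi$. By continuity, $\Gamma$ does not change when each $p_j$ is moved to $1$ and each $q_j$ to $\operatorname{sgn}q_j$ without passing through zero. Since $\tilde\xi_j=\tilde\eta_j$ for $D=0$, the form then becomes
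\[
Z_0=\sum_j\big[-2(v_j^Tx)(u_j^Ty)+\ii(u_j^Ty)^2\big].
\]
Its eigenvalues are $(\ii\pm\sqrt3)/2$, each $n$ times, and their arguments add up to $n\pi$. Hence
\[
\Gamma=n\pi-\frac{n\pi}2+\frac{(n-2\nu)\pi}2=(n-\nu)\pi.
\]
For the original parameters, \eqref{centre} now reads $\sum_j\arctan p_j\ge\sum_j\arctan q_j$, which is \eqref{phase}.
\end{proof}

Inequality \eqref{phase} is attained by direct sums of weighted cycles. Fix $a>b>0$ and $0<\theta<\pi$. Define $s>0$, $\phi\in(0,\pi/2)$, $t$ and $h$ by
\[
se^{\ii\phi}=a-be^{-\ii\theta},\qquad t+\ii h=ae^{\ii\phi}.
\]
For each integer $L\ge1$ with $\phi+L\theta<\pi$, define a number $c_L$ and two $L\times L$ matrices by
\[
c_L=t+h\tan\frac{\phi+L\theta}{2},\qquad A_L=\diag(c_L,a,\dots,a),\qquad B_L=bC_L.
\]
Since $a=t+h\tan(\phi/2)$, we have $c_L>a$.

\begin{prop}\label{prop:equal}
Let $(A,B)$ be a direct sum of such pairs $(A_L,B_L)$, whose orders may differ. Then $\al=\be=1/s$, and \eqref{phase} holds with equality. No pair with the same singular values has a smaller $\al$ or $\be$.
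\end{prop}
\begin{proof}
Consider one block. Put $\psi=(\pi-\phi-L\theta)/2$ and $x_j=\sin(\psi+j\theta)$, which is positive for $0\le j\le L$. For $1\le j\le L$,
\[
ax_j-bx_{j-1}=s\sin(\psi+j\theta+\phi)=sx_{L-j}.
\]
Also $ax_L=a\sin(\psi+\phi)=(t+h\cot\psi)x_0=c_Lx_0$. Hence
\[
(A_L-B_L)x=sJx,\qquad x=(x_0,\dots,x_{L-1})^T,
\]
where $J$ is the matrix of the permutation $j\mapsto-j$ modulo $L$. For $L=1$ this gives $c_1=b+s$. As $J(A_L-B_L)J=(A_L-B_L)^T$, we also have $(A_L-B_L)^TJx=sx$. So $1/s$ is a singular value of the nonnegative matrix $(A_L-B_L)^{-1}$ with positive singular vectors. By the Perron--Frobenius theorem it is the largest one, and Lemma \ref{lem:pos} gives $\al=\be=1/s$.

Conditions \eqref{cond} hold, because $t^2+h^2=a^2$ and $(s-t)^2+h^2=b^2$. A block of order $L$ contributes $L(\phi+\theta)/2$ to each side of \eqref{phase}. Suppose that a pair with the same singular values had a constant less than $1/s$. Lowering its singular value $a_1>a$ slightly would preserve this property and \eqref{cond}, but would violate \eqref{phase}.
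\end{proof}

\subsection{Lower estimates of $\al$, $\be$ and $\ga$}

We now derive explicit bounds, first under the condition of \eqref{WLbound} and then without it.

\subsubsection{Case I: $\sigma_{\min}(A)>\sigma_{\max}(B)$}

In terms of the singular values, the quantity \eqref{E} is
\[
E=\frac1{a_n(1-\tau)},\qquad \tau=\Big(\frac1n\sum_j\frac1{a_j}\Big)\Big(\frac1n\sum_jb_j\Big).
\]

\begin{theorem}\label{thm:mean}
Let $a_1\ge\dots\ge a_n>b_1\ge\dots\ge b_n\ge0$ be given.
\begin{enumerate}
\item[(1)] Every pair $(A,B)$ with these singular values satisfies $\al,\be\ge E/2$.
\item[(2)] Some pair with these singular values satisfies $\al=\be\le2E$.
\end{enumerate}
The factor $1/2$ in (1) cannot be replaced by a larger absolute constant.
\end{theorem}
\begin{proof}
(1) After scaling, $a_n=1$. Then $s=1/\be$ lies in $(0,1]$. With $t=s-1$, conditions \eqref{cond} hold for all small $h>0$. For $u>0$ we have $\arctan(u/h)=\pi/2-h/u+O(h^3)$. Letting $h\to0$ in \eqref{phase} therefore yields
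\[
\sum_j\frac1{a_j+1-s}\le\sum_j\frac1{1+b_j}.
\]
Since $b_j\le1\le a_j$, we have $a_j+1-s\le(2-s)a_j$ and $1/(1+b_j)\le1-b_j/2$. With $\bar b=\frac1n\sum_jb_j$, it follows that
\[
\tau\le(2-s)\,\bar b\,(1-\bar b/2)\le(2-s)/2.
\]
Thus $s\le2(1-\tau)$, as claimed.

(2) Put $r_j=b_j/a_j\in[0,1)$ and $\mu=\frac1n\sum_j(1-r_j)$. The sequences $b_j$ and $1/a_j$ are oppositely ordered, so Chebyshev's sum inequality gives $\mu\ge1-\tau$.

The numbers $1-r_j-\mu$ lie in $[-\mu,1-\mu]$ and add up to zero. Arrange them by taking next a nonnegative one whenever the partial sum is at most zero, and a negative one otherwise. Then all partial sums lie in $[-\mu,1-\mu]$. Relabel the pairs $(a_j,b_j)$ in this order. Adding $\mu$ to the partial sums, we obtain $g_j\in[0,1]$ with
\[
g_j-g_{j-1}=1-r_j-\mu\qquad(\text{indices modulo }n).
\]
Take $A=\diag(a_j)$, $B=\diag(b_j)C_n$ and $T=A^{-1}B$. The vectors with entries $x_j=2-g_j$ and $y_j=1+g_j$ lie in $[1,2]^n$, and
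\begin{align*}
((I-T)x)_j&=x_j-x_{j-1}+(1-r_j)x_{j-1}\ge\mu,\\
((I-T)^Ty)_j&=y_j-y_{j+1}+(1-r_{j+1})y_{j+1}\ge\mu.
\end{align*}
So all row and column sums of the nonnegative matrix $(I-T)^{-1}$ are at most $2/\mu$, and the same bound holds for its norm. Lemma \ref{lem:pos} gives $\al=\be\le2\|A^{-1}\|/\mu\le2E$.

For the last assertion, take $A=\diag(1+\omega,1+1/\omega)$ and $B=C_2$ with $\omega\ge1$. The symmetric matrix $A-B$ has eigenvalues $1$ and $1+\omega+1/\omega$, so $\al=\be=1$. Here $\tau=1/2$, and $E=2/(1+1/\omega)$ tends to $2$ as $\omega\to\infty$.
\end{proof}

\begin{remark}
The pairs constructed above satisfy $\rho(|A^{-1}B|)<1$ and $\|A^{-1}B\|<1$, the other two conditions used in \cite{WL}. Adding these conditions therefore changes nothing in Theorem \ref{thm:mean}. If only $\|A^{-1}B\|<1$ is known, part (1) applied to $(I,A^{-1}B)$ gives
\[
\al\ge\frac{1}{2\|A\|\,(1-\|A^{-1}B\|_*/n)}.
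\]
\end{remark}

\subsubsection{Case II: arbitrary $A$ and $B$}

For $a>0$ and $b\ge0$ let
\[
K_L(a,b)=\|(aI-bN_L)^{-1}\|.
\]
The next bound disregards the $k$ largest singular values of $A$ and the $l$ smallest ones of $B$.

\begin{theorem}\label{thm:weyl}
Let $k,l\ge0$ and $L\ge1$ be integers with $1\le k+l<n$ and $L(k+l)\le n-k$. If $a>0$, $a\ge a_{k+1}$ and $0\le b\le b_{n-l}$, then
\begin{equation}\label{weyl}
\al,\ \be\ge K_L(a,b).
\end{equation}
If $L(k+l)=n-k$, then $K_L(a,b)$ is the infimum of $\al$, and of $\be$, over all pairs with $a_{k+1}=a$ and $b_{n-l}=b$.
\end{theorem}
\begin{proof}
Put $m=k+l$ and $d=n-k$, and scale so that $a=1$. Suppose that $\be<K_L(1,b)$. Since $\be\ge\|A^{-1}\|\ge1$, we have $b>0$. After decreasing $b$ slightly, we may also assume that $b\ne(L+1)/L$. Set
\[
\varepsilon=\frac1{K_L(1,b)}<1,\qquad c=\frac{1+b^2-\varepsilon^2}{2b}>0.
\]
The matrix $(I-bN_L)^T(I-bN_L)-\varepsilon^2I$ is singular and tridiagonal. Its off-diagonal entries are $-b$, and its diagonal entries are $2bc$ except for the last, which is $2bc-b^2$. Its determinant is thus $b^L(U_L(c)-bU_{L-1}(c))$, where $U_L$ is the Chebyshev polynomial of the second kind. As $U_L(1)=L+1$, we have $c\ne1$. Writing $2c=z+1/z$, we obtain
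\begin{equation}\label{cheb}
z^{2L}(b-z)=b-1/z.
\end{equation}

Let $Y=[u_{k+1},\dots,u_n]$. For $D\in\mathcal D$ define the $d\times d$ matrices
\begin{gather*}
G=Y^TA(A-DB)^{-1}Y,\\
P=I-\varepsilon^2G^TG,\qquad R=b^2G^TG-(G-I)^T(G-I).
\end{gather*}
Since $\|Y^TA\|\le1$, we have $\|G\|\le\be<1/\varepsilon$, so $P$ is positive definite. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $P^{-1/2}RP^{-1/2}$. They are continuous in $D$.

We claim that at most $m$ of the $\lambda_j$ are positive when $D$ is a sign matrix. For $u\in\mathbb R^d$ put $x=(A-DB)^{-1}Yu$. Require $x$ to be orthogonal to $v_1,\dots,v_k$ and to $\tilde v_{n-l+1},\dots,\tilde v_n$. These are $m$ linear conditions on $u$. Under them, $Ax=YGu$ and $DBx=Y(G-I)u$, and therefore
\[
b\|Gu\|=b\|Ax\|\le b\|x\|\le\|Bx\|=\|(G-I)u\|.
\]
So $u^TRu\le0$ on a subspace of codimension at most $m$, which proves the claim.

Let $w$ be either of $w_\pm=bz^{\pm1}$. These are the roots of $w^2-(1+b^2-\varepsilon^2)w+b^2=0$, and this equation gives
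\begin{equation}\label{factor}
(I+(w-1)G)^T(I+(w-1)G)=wP+(w-1)R.
\end{equation}
The function
\[
F_w(D)=\det\big(A-DB+(w-1)YY^TA\big)=\det(A-DB)\det(I+(w-1)G)
\]
is affine in each entry of $D$. By \eqref{factor},
\begin{equation}\label{prod}
F_w(D)^2=\det(A-DB)^2\,\det P\,\prod_{j=1}^d\big(w+(w-1)\lambda_j\big).
\end{equation}
At $D=0$ we have $G=I$, and every factor of the last product equals $w^2/(1-\varepsilon^2)$. We now distinguish two cases.

Suppose first that $c<1$. Take $z=e^{\ii\theta}$ with $0<\theta<\pi/2$, and $w=bz$. The line $\lambda\mapsto w+(w-1)\lambda$ crosses the real axis only at $1$, and it does so upwards. Hence the principal argument $g(\lambda)$ of $w+(w-1)\lambda$ is continuous and strictly increasing. It satisfies $g(0)=\theta$ and $g(+\infty)=\theta+\chi$, where $\chi=\arg(b-1/z)\in(0,\pi)$. By \eqref{cheb}, $L\theta\equiv\chi$ modulo $\pi$, so $\chi\le L\theta$. By \eqref{prod}, Lemma \ref{lem:vertex}(1) applies to $\Theta=\sum_jg(\lambda_j)$. But $\Theta(0)=2d\theta$, while at every sign matrix the claim gives
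\[
\Theta<(d-m)\theta+m(L+1)\theta\le2d\theta.
\]
This is a contradiction.

Suppose next that $c>1$, and take $z>1$. By \eqref{cheb}, $(z^{2L}-1)(b-z)=z-1/z>0$, so $w_+>w_->1$. As $(w_+-1)(w_--1)=\varepsilon^2$, we get $w_--1<\varepsilon$. Thus $I+(w_--1)G$ is nonsingular, and $F_{w_-}$ has no zero. Let
\[
g(\lambda)=\frac{w_++(w_+-1)\lambda}{w_-+(w_--1)\lambda}.
\]
By \eqref{factor}, at each $\lambda_j$ the denominator is positive and the numerator is nonnegative. On the half-line where the denominator is positive, $g$ is strictly increasing. It satisfies $g(0)=z^2$ and, by \eqref{cheb}, $g(+\infty)=z^{2L+2}$. Now $(F_{w_+}/F_{w_-})^2=\prod_jg(\lambda_j)$ equals $z^{4d}$ at $D=0$. At every sign matrix it is less than $z^{2(d-m)+(2L+2)m}\le z^{4d}$. This contradicts Lemma \ref{lem:vertex}(2), and \eqref{weyl} is proved.

Finally, let $Lm=n-k$. Take the direct sum of $l$ pairs $(aI,bN_L)$ of order $L$ and $k$ pairs $(\diag(\omega,a,\dots,a),bC_{L+1})$ of order $L+1$. For large $\omega$ it has $a_{k+1}=a$ and $b_{n-l}=b$, and Lemma \ref{lem:pos} applies. As $\omega\to\infty$, the inverse of $\diag(\omega,a,\dots,a)-bC_{L+1}$ tends to $0\oplus(aI-bN_L)^{-1}$. Hence $\al=\be\to K_L(a,b)$.
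\end{proof}

\begin{remark}
The size of $K_L$ can be read from
\begin{equation}\label{Ksize}
K_L(a,b)\ge\Big((a-b)^2+\frac{\pi^2ab}{(L+1)^2}\Big)^{-1/2},\qquad K_L(a,b)\ge\frac{b^{L-1}}{a^L},
\end{equation}
and
\begin{equation}\label{K11}
K_L(1,1)=\Big(2\sin\frac{\pi}{4L+2}\Big)^{-1}.
\end{equation}
For the first bound, $(aI-bN_L)^T(aI-bN_L)$ lies below $\operatorname{tridiag}(-ab,a^2+b^2,-ab)$ in the semidefinite order. The least eigenvalue of the latter is $(a-b)^2+4ab\sin^2\frac{\pi}{2L+2}$. The second bound is a corner entry of the inverse. Formula \eqref{K11} comes from the largest root $\cos\frac{\pi}{2L+1}$ of $U_L-U_{L-1}$.

Two consequences follow. Let $a_n>b_1$ be fixed, and let all but $o(n)$ singular values of $A$ and $B$ equal $a_n$ and $b_1$, respectively. Then \eqref{WLbound} is asymptotically exact, whatever the singular vectors and the remaining singular values are. If instead $a_{k+1}<b_{n-l}$, then $\al$ and $\be$ are at least exponential in $(n-k)/(k+l)$.
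\end{remark}

For orthogonal $B$ we have $\al(A,B)=\al(B^TA,I)$, so the constructions carry over to the standard equation.

\begin{cor}
Let $B=I$ and let $A$ be nonsingular.
\begin{enumerate}
\item[(1)] If $a_n>1$, then $\ga\ge\frac12\|A^{-1}\|/(1-\|A^{-1}\|_*/n)$. For some matrix with the same singular values, $\ga$ is at most four times this bound.
\item[(2)] If $1\le k\le n/2$, then $\ga\ge K_L(a_{k+1},1)$ with $L=\lfloor n/k\rfloor-1$. When $k$ divides $n$, this is the best bound in terms of $a_{k+1}$.
\end{enumerate}
\end{cor}

\section{Perturbation bound}

The results of Section 2 limit every Euclidean error or perturbation bound for \eqref{ave1} whose constant does not depend on $f$, because $\al$ is attained by actual solutions. The reduction to sign matrices used here appears in \cite{ZH} for $B=I$. We include the short proof for completeness.

\begin{prop}\label{prop:attain}
Let $\al<\infty$. There are $f$ and arbitrarily small $\Delta f\ne0$ such that the solutions $x^*$ and $y^*$ of \eqref{ave1} with right-hand sides $f$ and $f+\Delta f$ satisfy
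\[
\|x^*-y^*\|=\al\,\|\Delta f\|.
\]
The same holds for \eqref{ave2} with $\be$, provided that $\be<\infty$ and $B$ is nonsingular.
\end{prop}
\begin{proof}
For unit vectors $u$ and $v$,
\[
u^T(A-BD)^{-1}v=\frac{\det(A-BD+vu^T)-\det(A-BD)}{\det(A-BD)}.
\]
By Lemma \ref{lem:vertex}(2), $\al=\|(A-BS)^{-1}v\|$ for some sign matrix $S$ and some unit vector $v$. Take $x^*=S\mathbf1$, $f=(A-BS)x^*$ and $\Delta f=\delta v$. For small $\delta>0$, the vector $y^*=x^*+\delta(A-BS)^{-1}v$ has the signs of $x^*$, so it solves the perturbed equation. For \eqref{ave2}, use $A-SB$ and $x^*=B^{-1}S\mathbf1$.
\end{proof}

In particular, \eqref{err} holds with equality at $x=y^*$. Together with Theorem \ref{thm:mean}, this gives the following.

\begin{theorem}
Let $\sigma_{\min}(A)>\sigma_{\max}(B)$ in \eqref{ave1}. Then $\|x^*-y^*\|\ge\frac12E\|\Delta f\|$ for some $f$ and arbitrarily small $\Delta f\ne0$. Moreover, there is a matrix $\Delta A$ with $\|\Delta A\|\le2/E$ such that $(A+\Delta A)x-B|x|=f$ has infinitely many solutions for some $f$.
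\end{theorem}
\begin{proof}
Only the second assertion remains. With $S$ as above, there is a matrix $\Delta A$ of norm $1/\al\le2/E$ that makes $A+\Delta A-BS$ singular. The left-hand side of the perturbed equation is then constant on a segment through $S\mathbf1$.
\end{proof}

\begin{remark}
For \eqref{ave2}, the assumption on $B$ in Proposition \ref{prop:attain} cannot be dropped. Take
\[
A=I,\qquad B=r\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad 0<r<\tfrac12.
\]
The solution $x^*=f+r|f_1-f_2|\mathbf1$ has Lipschitz constant at most $2$ in $f$. But $D=\diag(1,-1)$ gives $\be\ge1/(1-2r)$.
\end{remark}

\section{An application}

Let $M$ be a $P$-matrix, that is, a matrix with positive principal minors, and let $z^*$ solve the LCP $\min\{z,Mz+q\}=0$. Chen and Xiang \cite{CX} showed that for every $z$,
\[
\min\{z,Mz+q\}=(I-\Lambda+\Lambda M)(z-z^*)
\]
for some diagonal $\Lambda$ with entries in $[0,1]$, and that all such matrices $I-\Lambda+\Lambda M$ are nonsingular. Put $w=Mz+q$ and $w^*=Mz^*+q$. Then
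\[
\|(z+w)-(z^*+w^*)\|\le\kappa(M)\,\|\min\{z,w\}\|,
\]
where
\[
\kappa(M)=\max_\Lambda\|(I+M)(I-\Lambda+\Lambda M)^{-1}\|.
\]
Theorem \ref{thm:weyl} bounds this weighted constant by the inertia of $M+M^T$ alone. Let $M_L$ be the lower triangular matrix of order $L$ with ones on the diagonal and twos below it.

\begin{theorem}\label{thm:lcp}
Let $M\in\mathbb R^{n\times n}$ be a $P$-matrix such that $M+M^T$ has exactly $m$ positive eigenvalues, where $1\le m<n$. With $L=\lfloor n/m\rfloor$,
\[
\kappa(M)\ge\Big(\sin\frac{\pi}{4L+2}\Big)^{-1}>\frac{4L+2}{\pi}.
\]
If $m$ divides $n$, the direct sum of $m$ copies of $M_L$ attains the first bound.
\end{theorem}
\begin{proof}
Put $H=(M-I)(M+I)^{-1}$ and $D=I-2\Lambda$. Then $I-\Lambda+\Lambda M=\frac12(I-DH)(I+M)$, so $\kappa(M)=2\be(I,H)$. Since
\[
I-H^TH=2(I+M)^{-T}(M+M^T)(I+M)^{-1},
\]
we have $\sigma_{n-m}(H)\ge1$. Apply Theorem \ref{thm:weyl} with $k=0$, $l=m$ and $a=b=1$, and use \eqref{K11}.

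The matrix $M_L=(I+N_L)(I-N_L)^{-1}$ is a $P$-matrix with $M_L+M_L^T=2\,\mathbf1\mathbf1^T$ and $H=N_L$. Equality follows from Lemma \ref{lem:pos}.
\end{proof}

Murty \cite{Murty} used the matrix $M_n$ to show that complementary pivoting can take exponential time. By Theorem \ref{thm:lcp}, it has the least $\kappa$ among all $P$-matrices of order $n\ge2$ whose symmetric part has one positive eigenvalue.

\section{Numerical examples}

The values in this section are evaluations of the closed formulas proved above. In both examples $B$ is orthogonal.

\textbf{Example 5.1.} Let $n$ be even. Let half of the singular values of $A$ equal $3$, and let the others equal $1+\delta$ with $0<\delta<2$. In Proposition \ref{prop:equal} take $a=1+\delta$, $b=1$ and blocks of order two. As $\theta$ grows from zero until $\phi+2\theta$ reaches $\pi$, the number $c_2$ passes continuously from $a$ to $\infty$. So $c_2=3$ for some $\theta$, and the exact minimum of $\al$ is
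\[
\left\|\begin{bmatrix}3&-1\\-1&1+\delta\end{bmatrix}^{-1}\right\|=\Big(2+\delta/2-\sqrt{1+(1-\delta/2)^2}\Big)^{-1}.
\]
Table 1 compares it with $E/2=3/(2+5\delta)$ and with the estimate \eqref{WLbound}, which is the maximum of $\al$. The room for improving \eqref{WLbound} is unbounded as $\delta\to0$, and $E/2$ measures it closely.

\begin{table}[!htb]\centering
\begin{tabular}{lcccc}\hline
$\delta$&1&0.1&0.01&0.001\\\hline
lower bound $E/2$&0.429&1.200&1.463&1.496\\
minimum of $\al$&0.724&1.491&1.683&1.705\\
estimate \eqref{WLbound}&1&10&100&1000\\\hline
\end{tabular}
\caption{The range of $\al$ in Example 5.1.}
\end{table}

\textbf{Example 5.2.} Let $n=1000$ and $a_{k+1}=\dots=a_n=1.1$, with $a_1,\dots,a_k$ arbitrarily large. The estimate \eqref{WLbound} equals $10$. For $k=1$, $10$ and $50$, Theorem \ref{thm:weyl} and \eqref{Ksize} with $L+1=n/k$ give $\al\ge9.99$, $9.49$ and $5.18$, respectively. So with ten exceptional singular values, no valid estimate can be $6\%$ smaller than \eqref{WLbound}, for any choice of singular vectors.

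\section{Conclusion}

We have bounded the Euclidean error constants of both types of AVEs from below in terms of the singular values of $A$ and $B$. When $\sigma_{\min}(A)>\sigma_{\max}(B)$, the estimate of Wu and Li is their largest possible value, and the quantity $E$ in \eqref{E} is their least possible value up to a factor of two. The least value is known exactly for the spectra of Proposition \ref{prop:equal}, and the bidiagonal bound is optimal when $k+l$ divides $n-k$. We have not determined the exact minimum for arbitrary spectra, the optimal bound when this divisibility fails, or the corresponding results for other $p$-norms.

\end{document}
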